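\documentclass[11pt]{article}
\usepackage{geometry,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{pf}{\begin{proof}[(Proof)]}{\end{proof}}
\newcommand{\ax}[2]{\langle #1,\,#2\rangle}
\newcommand{\alc}{$\mathcal{ALC}$}
\newcommand{\KB}{\mathcal{K}}

\title{On the Decidability of Numeral Knowledge Bases\\ in Fuzzy Description Logics with \L ukasiewicz $t$-norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cerami and Straccia proved that \alc{} with General Concept Inclusions (GCIs) is undecidable under \L ukasiewicz semantics. They use three \emph{numerals}, that is, concepts whose truth degree receives a fixed block of leading digits along each role, and one test on their values. Two numerals spell the words of a Post Correspondence Problem, the third is an error margin, and the test is not convex. We ask whether the margin and the non-convexity are needed. For knowledge bases made of numerals in a common base, finite-state control and quantifier-free tests, we locate the border of decidability of witnessed satisfiability. If each test mentions at most two numerals, the problem is solvable in polynomial time (with numbers in unary). It stays decidable when convex tests on three numerals are added. A single convex test on four numerals makes it undecidable.
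\end{abstract}

\section{Introduction}

Fuzzy Description Logics (FDLs) interpret concepts and roles by truth degrees in $[0,1]$. Together with GCIs, the \L ukasiewicz connectives can force infinitely many different degrees~\cite{BBS}, and these can be used as storage. Building on the method of Baader and Pe\~naloza~\cite{BP}, Cerami and Straccia~\cite{CS} showed in this way that knowledge base (KB) satisfiability is undecidable for \L-\alc.

Their KB has a very particular shape. Along each role, a fixed word is put in front of the digit expansions of two concepts $V$ and $W$. A solution of the Post Correspondence Problem (PCP) is then an element where $V=W$. A GCI cannot say $V\neq W$, since it imposes a closed condition. So they add a third concept $A$, which receives leading zeros, and require $|V-W|\geq A$. Could a better test on $V$ and $W$ have replaced $A$? With $A$ present, could a linear test have replaced the absolute value?

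The later classifications do not answer this. The undecidability framework of~\cite{BDP} classifies whole logics by their constructors and $t$-norms. The decidable cases known to us restrict cycles~\cite{BBS,CS13}, or restrict the connectives so that finitely many degrees suffice~\cite{GSW}. Both restrictions exclude the axioms that define $V$.

In this paper we call concepts such as $V,W,A$ \emph{numerals}. We consider KBs with any number of numerals in a common base, a finite-state control, and quantifier-free tests (Definition~\ref{def:kb}). The \emph{width} of a test is the number of numerals in it. Satisfiability in witnessed models behaves as follows, where the polynomial bounds assume numbers in unary.
\begin{center}
\begin{tabular}{l|ccc}
 & width $\leq2$ & width $3$ & width $\geq4$\\ \hline
convex tests & polynomial & decidable (Thm.~\ref{thm:three}) & undecidable (Thm.~\ref{thm:four})\\
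arbitrary tests & polynomial (Thm.~\ref{thm:two}) & undecidable \cite{CS} & undecidable \cite{CS}
\end{tabular}
\end{center}
So both questions have a negative answer, although a fourth numeral can be traded for the non-convexity. The decidable case of width three is not computationally trivial: it is undecidable whether the best degree to which such a test holds is rational (Theorem~\ref{thm:rational}). We give no complexity bound for that case.

The closest related results come from outside FDLs. Dube~\cite{Dube} used the same encoding of PCP to show that one cannot decide whether a planar self-affine set meets a closed segment. Our width-two result concerns open polygons instead. A numeral is also a discounted sum whose discount factor depends on the transition. Boker and Hefetz~\cite{BH} proved that comparing automata with such factors is undecidable when one of them is nondeterministic, and decidable when each has a single integral factor. Here all sums are taken along the same path, and which of them dominates may change arbitrarily often. We borrow the use of transitions that are optimal for the dominant sum from Feinberg and Shwartz~\cite{FS}, and the pruning of dominated configurations from well-structured transition systems~\cite{FiS}.

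Section~2 defines the KBs. Section~3 gives the algorithms and Section~4 the lower bounds.

\section{The FDL \L-\alc{} and its numeral KBs}

\paragraph{Syntax.}
Concepts are formed from concept names, $\top$ and $\bot$ with $\sqcap,\sqcup,\neg,\exists R$ and $\forall R$. A KB is a finite set of assertions $\ax{a:C}{n}$ and GCIs $\ax{C\sqsubseteq D}{n}$, with rational $n\in[0,1]$. We omit $n$ if it is $1$. We write $C\equiv D$ for two inclusions and $m\cdot C$ for the disjunction of $m$ copies of $C$.

\paragraph{Semantics.}
Concepts and roles take values in $[0,1]$. The connectives $\sqcap,\sqcup,\neg$ denote $\max(0,x+y-1)$, $\min(1,x+y)$ and $1-x$. Further,
\[
(\exists R.C)(\delta)=\sup_\gamma\ \max(0,R(\delta,\gamma)+C(\gamma)-1),\qquad \forall R.C=\neg\exists R.\neg C .
\]
The assertion above holds if $C(a)\geq n$, and the GCI if $1-C(\delta)+D(\delta)\geq n$ for all $\delta$. A model is \emph{witnessed} if all these suprema are attained. As in the theorem of~\cite{CS}, satisfiability refers to witnessed models.

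\paragraph{Numeral KBs.}
For a word $u$ over $\{0,\dots,b-1\}$, let $0.u$ be the fraction with digits $u$ in base $b$.

\begin{definition}[Numeral KB]\label{def:kb}
Take a base $b\geq2$, roles $R_1,\dots,R_p$, and concept names $V_1,\dots,V_k$, the \emph{numerals}. Each numeral $V$ comes with a rational $\tau\in[0,1)$, digit words $u_1,\dots,u_p$ and two private concept names $V',V''$. Other concept names are \emph{flags}. A \emph{numeral KB} consists of:
\begin{enumerate}
\item for every numeral $V$ and every $i$, the axioms
\[
\begin{array}{ll}
\top\sqsubseteq\exists R_i.\top, & V\equiv V'\sqcup V'',\\
V\sqsubseteq b^{|u_i|}\cdot\forall R_i.V', & b^{|u_i|}\cdot\exists R_i.V'\sqsubseteq V,\\
\ax{\top\sqsubseteq\forall R_i.V''}{0.u_i},\quad & \ax{\top\sqsubseteq\forall R_i.\neg V''}{1-0.u_i},\\
\ax{a:V}{\tau}, & \ax{a:\neg V}{1-\tau};
\end{array}
\]
\item finitely many axioms $a:S$ and $S\sqsubseteq\forall R_i.S'$, where $S,S'$ are flags;
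\item finitely many \emph{tests} $\ax{S\sqsubseteq C}{n}$, where $S$ is a flag and $C$ is a quantifier-free concept over the numerals.
\end{enumerate}
A test is \emph{convex} if the set $\{x\in[0,1]^k: C(x)\geq n\}$ is convex.
\end{definition}

For example, a test is convex if $C$ is a disjunction of literals; see~\cite{GDGM} for convexity in \L ukasiewicz logic.

The axioms in item~1 are those of~\cite{CS}. Up to auxiliary names, the KB of that paper has numerals $V,W$ that start at $0$ and carry the zero-free words $v_i,w_i$ of a PCP instance. Its numeral $A$ starts at a positive value and carries $\max(|v_i|,|w_i|)$ zeros. The test $|V-W|\geq A$ applies everywhere below $a$, which two flags can express.

The \emph{canonical interpretation} of a numeral KB has domain $\{1,\dots,p\}^*$, with $a$ the empty word. It has $R_i(\mu,\mu i)=1$, and all other role degrees are $0$. We put $V'(a)=\tau$, $V''(a)=0$ and
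\[
V'(\mu i)=b^{-|u_i|}V(\mu),\qquad V''(\mu i)=0.u_i,\qquad V=V'+V''.
\]
The flags get the least $\{0,1\}$-valued interpretation that satisfies item~2. The next lemma adapts the embedding lemma of~\cite{CS}.

\begin{lemma}\label{lem:can}
A numeral KB is satisfiable iff its tests hold in its canonical interpretation.
\end{lemma}
\begin{pf}
The canonical interpretation is witnessed and satisfies items 1 and 2. Conversely, take a witnessed model. Choose elements $g(\mu)$, starting from $a$, with $R_i(g(\mu),g(\mu i))=1$. Suppose that $V(g(\mu))=x<1$, and put $y=b^{|u_i|}V'(g(\mu i))$. The axioms give $\min(1,y)\leq x\leq y$, so $y=x$. They also give $V''(g(\mu i))=0.u_i$. Hence $V(g(\mu i))=0.u_i+b^{-|u_i|}x<1$. By induction, the numerals have their canonical values at $g(\mu)$, and each flag with canonical value $1$ at $\mu$ has value $1$ at $g(\mu)$. A test that failed at $\mu$ would thus fail at $g(\mu)$.
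\end{pf}

\begin{definition}[Automaton]
A \emph{$k$-tape automaton} in base $b$ has finitely many states, transitions and \emph{exits}. An exit is a point of $\mathbb Q^k$ attached to a state. A transition $e$ is silent or writes an integer $w$ on one tape $j$. Its map $f_e\colon\mathbb R^k\to\mathbb R^k$ is the identity in the first case, and replaces $x_j$ by $(w+x_j)/b$ in the second. For a path $\pi=e_1\cdots e_l$, let $f_\pi=f_{e_1}\circ\dots\circ f_{e_l}$.

A \emph{run} is a path $\pi$ with an exit $\tau$ at its last state. Its \emph{point} is $f_\pi(\tau)$. We denote by $X_q$ the set of points of runs from $q$, and by $Y_q$ its closure. In a \emph{digit automaton}, every $w$ is in $\{0,\dots,b-1\}$ and every exit is in $[0,1]^k$.
\end{definition}

A numeral KB gives a digit automaton. For each axiom $S\sqsubseteq\forall R_i.S'$, take a chain of transitions from $S'$ to $S$ that writes the $i$-th word of $V_j$ on tape $j$, for every $j$. For each axiom $a:S$, attach the tuple of initial values to $S$ as an exit. Then $X_S$ is the set of value tuples at the canonical elements where $S$ holds. By Lemma~\ref{lem:can},
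\begin{equation}\label{eq:sat}
\text{the KB is unsatisfiable iff $C(x)<n$ for some test $\ax{S\sqsubseteq C}{n}$ and some $x\in X_S$.}
\end{equation}
When checking one test, we may erase the tapes that it does not mention. Conversely, a digit automaton whose exits all equal one point of $[0,1)^k$ is realized by a numeral KB, with a flag for each state and a role for each transition.

\section{Decidability of tests on two and three numerals}

The core of both algorithms is the \emph{half-space problem}: given a $k$-tape automaton, a state $q_0$ and integers $c,\alpha_1,\dots,\alpha_k$, is $c+\sum_j\alpha_jx_j>0$ for some $x\in X_{q_0}$?

Let $D$ be a common denominator of the exits. Multiply $c$ by $D$, and multiply the numbers written on tape $j$ and the $j$-th exit coordinates by $D\alpha_j$. We may thus assume that all $\alpha_j$ are $1$, and that all written numbers and exit coordinates are integers in $[-B,B]$, with $B\geq1$. We delete the states that have no run. Then each $Y_q$ is a nonempty compact subset of $[-B,B]^k$.

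\begin{lemma}\label{lem:one}
The numbers $M^j_q=\max\{x_j:x\in Y_q\}$ are rational and computable in polynomial time. For every $N\geq0$, the number $b^NM^j_q$ is congruent modulo $1$ to $0$ or to some $M^j_r$.
\end{lemma}
\begin{pf}
Impose $M^j_q\geq\tau_j$ for each exit $\tau$ at $q$. For each transition from $q$ to $r$, impose $M^j_q\geq(w+M^j_r)/b$ if it writes $w$ on tape $j$, and $M^j_q\geq M^j_r$ otherwise. The maxima solve this system, and by induction on runs they are its least solution. So linear programming finds them.

Now group the runs from $q$ by their first transition on tape $j$, or by their exit if there is none. This shows that $M^j_q$ is an integer or has the form $(w+M^j_r)/b$. The last claim follows by induction on $N$.
\end{pf}

The \emph{$j$-loss} of a transition is the slack in its inequality above, so it is nonnegative. If $e$ goes from $q$ to $r$ and $x=f_e(x')$, then
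\begin{equation}\label{eq:loss}
M^j_q-x_j=(\text{$j$-loss of }e)+\theta\,(M^j_r-x'_j),
\end{equation}
where $\theta=1/b$ if $e$ writes on tape $j$, and $\theta=1$ otherwise.

\paragraph{A search procedure.}
A \emph{configuration} is a pair $(q,\Phi)$ with
\[
\Phi(x)=c+\sum_j b^{n_j}x_j,\qquad c\in\mathbb Z,\quad n_j\in\mathbb N,\quad \min_j n_j=0 .
\]
A \emph{witness} for it is a run from $q$ whose point has $\Phi>0$. We want to know whether the initial configuration $(q_0,c+\sum_jx_j)$ has a witness.

A transition $e$ from $q$ to $r$ leads from $(q,\Phi)$ to $(r,\Phi')$. Here $\Phi'$ is $\Phi\circ f_e$, multiplied by $b$ if $e$ writes on a tape with $n_j=0$. Thus $n_j$ records how far tape $j$ lags behind the longest tape. A run that starts with $e$ is a witness for $(q,\Phi)$ iff the rest of it is a witness for $(r,\Phi')$.

For $k=2$ and $k=3$ we will specify two things.
\begin{itemize}
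\item A class of \emph{narrow} configurations, containing the initial one. Each is written as $\Phi=b^N\lambda+\nu+c$, where $N\geq 0$ and the linear forms $\lambda,\nu$ come from a finite list.
\item For each state $q$, a computable finite set $Z_q$ of rational points of $[-B,B]^k$. It contains the exits at $q$. Each of its points lies coordinatewise below a point of $Y_q$. For each listed $\lambda$, it contains a point $z$ with $\lambda(z)=\max_{Y_q}\lambda$.
\end{itemize}
Call $(q,\Phi)$ \emph{evident} if $\Phi(z)>0$ for some $z\in Z_q$. An evident configuration has a witness, since $\Phi$ is increasing and continuous.

For a narrow configuration, put $h=\max_{Y_q}\lambda$ and $d=c+b^Nh$, so that
\begin{equation}\label{eq:type}
\Phi=b^N(\lambda-h)+\nu+d .
\end{equation}
Its \emph{type} is $(q,\lambda,\nu,d)$ and its \emph{rank} is $N$. The key fact is that $\lambda-h\leq0$ on $X_q$. Therefore \emph{a witness remains a witness if the type is kept and the rank is lowered}.

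Let $L$ bound all listed $|\nu|$ on $[-B,B]^k$. By~\eqref{eq:type}, a narrow configuration with $d>L$ is evident, and one with $d<-L$ has no witness. Since $h$ is rational, only finitely many types have $|d|\leq L$.

The search begins by \emph{offering} the initial configuration. If an offered configuration is evident, the search answers yes. The configuration is discarded if $d<-L$, or if a stored configuration has the same type and no larger rank. Otherwise it is stored and later \emph{expanded}. An expansion offers finitely many narrow configurations reachable from the stored one. It may also answer yes on finding that an evident configuration is reachable. When nothing is left to expand, the answer is no.

\begin{lemma}\label{lem:search}
Suppose that, whenever a stored configuration has a witness, its expansion answers yes or offers a configuration with a shorter witness. Then the search decides the half-space problem.
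\end{lemma}
\begin{pf}
Finitely many types are stored, each with strictly decreasing ranks, so the search ends. The answer yes is correct because an evident configuration is then reachable. Suppose that the answer is no and that some offered configuration has a witness. Choose one whose witness is as short as possible. It was stored, or it was discarded in favour of a stored configuration that has the same witness. The hypothesis gives a shorter witness, a contradiction.
\end{pf}

\paragraph{Tests of width two.}
We first treat half-planes, then wedges, then arbitrary tests.

\begin{lemma}\label{lem:half2}
The half-space problem for two tapes is decidable, in polynomial time if numbers are in unary and the exits are given with a common denominator.
\end{lemma}
\begin{pf}
Every configuration is narrow. If $n_1\geq n_2$, take $\lambda=x_1$, $\nu=x_2$ and $N=n_1$; otherwise exchange the tapes. Let $Z_q$ consist of the exits at $q$ and the points $(M^1_q,-B)$ and $(-B,M^2_q)$. An expansion offers all one-step successors. A stored configuration is not evident, so its witnesses have positive length, and Lemma~\ref{lem:search} applies.

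By Lemma~\ref{lem:one}, the number $T$ of types with $|d|\leq L=B$ is polynomial. One step raises the rank by at most $1$. A configuration stored with a rank above all earlier ones must have a new type. So stored ranks are at most $T$, and at most $T(T+1)$ configurations are stored. Each has polynomial bit size.
\end{pf}

We can \emph{pad} a two-tape digit automaton, so that every run can be prolonged on both tapes without changing its point. For each $\tau\in[0,1]^2$ with the common denominator of the exits, add a state $s_\tau$ with exit $\tau$. Add every digit transition $e$ from $s_\tau$ to $s_{\tau'}$ such that $f_e(\tau')=\tau$. Finally, join each old state with exit $\tau$ to $s_\tau$ by a silent transition.

\begin{lemma}\label{lem:wedge}
Take a two-tape digit automaton, and affine functions $\ell_1,\ell_2$ with integer coefficients and independent linear parts. With the encoding of Lemma~\ref{lem:half2}, one can decide in polynomial time whether some $x\in X_{q_0}$ has $\ell_1(x)>0$ and $\ell_2(x)>0$.
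\end{lemma}
\begin{pf}
The idea is to zoom in on $x$ until at most one side of the wedge is visible. Pad the automaton. Let $H$ bound the coefficients, and write $\ell_i(x)=\lambda_i(x-v)$ with $\lambda_i$ linear. By Cramer's rule, the denominator and the maximum norm of $v$ are at most $2H^2$. Put $\rho=4H^2$. If both functions $\lambda_i(x-v')$ have a zero in $[0,1]^2$, then $|\lambda_i(v')|\leq2H$, and hence $\|v'\|\leq\rho$.

Consider a run with point $x$ and at least $m$ digits on each tape. Let $x^{(m)}\in[0,1]^2$ be the point obtained by deleting the first $m$ digits of each tape. Let $v^{(m)}$ be obtained from $v$ by the update $v_j\leftarrow bv_j-w$ for each deleted digit $w$ of tape $j$, in order. Then
\[
x^{(m)}-v^{(m)}=b^m(x-v).
\]
If $x$ is in the wedge, then $x\neq v$. After prolonging the run, there is thus a first $m$ with $\|v^{(m)}\|>\rho$, and this norm is at most $b(\rho+1)$.

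There are polynomially many $v'$ with the denominator of $v$ and $\rho<\|v'\|\leq b(\rho+1)$. For each, let $X(v')$ collect the points $x^{(m)}$, over all runs and all $m$ such that $v^{(m)}=v'$ and $v^{(0)},\dots,v^{(m)}$ have norm at most $b(\rho+1)$. The answer is yes iff some $X(v')$ contains a point $x$ with both $\lambda_i(x-v')>0$. One of these two functions has constant sign on the square. So Lemma~\ref{lem:half2} finishes the proof, once we have a small automaton for $X(v')$.

Extend the states by the current values of $v_1$ and $v_2$, within the stated bound. Each tape is at first \emph{hidden}: its digits update $v_j$ but are not written. It may be \emph{opened} when $v_j=v'_j$. Exits are allowed only when both tapes are open. It remains to ensure that the two tapes hide equally many digits. We treat the runs that open tape $1$ first, and take the union with the symmetric case.

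For a path on which both tapes are hidden, let its \emph{balance} be the number of its digits on tape $1$ minus the number on tape $2$. Let $E_0$ and $E_1$ be the sets of pairs of extended states joined by such a path of balance $0$ and $1$, respectively. They are computable in polynomial time by context-free reachability. A path of balance $D\geq0$ from the initial state to $s$ exists iff $s$ is reached by $D$ steps of $E_1$ and one step of $E_0$. Indeed, we can cut the path where its balance first equals $1,\dots,D$.

The part of the run before tape $1$ opens writes nothing, so we skip it. The new automaton guesses its last state $s$, remembers $s$, and starts there with tape $1$ opened. It also keeps a pointer, placed at the initial state. For each further hidden digit of tape $2$, the pointer makes one $E_1$-step. Tape $2$ may open only if the pointer is $E_0$-related to $s$. This automaton has polynomial size and generates $X(v')$.
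\end{pf}

\begin{theorem}\label{thm:two}
Satisfiability of numeral KBs whose tests have width at most two is decidable. The time is polynomial in the data of Definition~\ref{def:kb}, if the base, the initial values and the degrees of the tests are in unary.
\end{theorem}
\begin{pf}
Fix a test $\ax{S\sqsubseteq C}{n}$ and let $U=\{x\in[0,1]^2:C(x)<n\}$. By~\eqref{eq:sat}, we must decide whether $X_S$ meets $U$. The function $C$ is continuous and piecewise affine. By induction, its pieces have integer coefficients bounded by the length of $C$. Let $\mathcal L$ consist of the functions $n-g$, multiplied by the denominator of $n$, for all nonconstant affine $g$ with such coefficients. Both $|\mathcal L|$ and a bound $H$ on the coefficients in $\mathcal L$ are polynomial.

\emph{Claim.} If $x\in U$, and $x'\in[0,1]^2$ satisfies every inequality $\ell>0$ with $\ell\in\mathcal L$ that $x$ satisfies, then $x'\in U$.

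Otherwise, take the first point on the segment from $x$ to $x'$ where $C=n$. Just before it, $C$ agrees with a piece $g$, which must increase along the segment. Then $g(x)<n\leq g(x')$, contrary to the assumption.

Take the least $m$ with $b^m>12H^3$, and divide the square into closed cells of side $b^{-m}$. We show that the lines $\ell=0$, $\ell\in\mathcal L$, that meet a cell $Q$ have a common point. Each such $\ell=\alpha x_1+\beta x_2+\gamma$ satisfies $|\ell|\leq2Hb^{-m}$ on $Q$. For two parallel ones, $\alpha\ell'-\alpha'\ell$ and $\beta\ell'-\beta'\ell$ are integer constants of absolute value below $1$, so the lines coincide. For any three, replace the constant column of their coefficient matrix by their values at a point of $Q$. This preserves the determinant and bounds it by $12H^3b^{-m}<1$, so it is $0$.

Let $x\in U\cap Q$, and consider the $\ell\in\mathcal L$ that are positive at $x$. Those without a zero in $Q$ are positive on all of $Q$. The others define open half-planes with concurrent boundaries, and at most two of these determine their intersection $W$. By the claim, $x\in Q\cap W\subseteq U$.

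So $U$ is a union of sets $Q\cap W$, where $W$ is the plane, an open half-plane or an open wedge, bounded by lines from $\mathcal L$. There are polynomially many such pairs $(Q,W)$. By the claim, we can check $Q\cap W\subseteq U$ by evaluating $C$ at one point of each face, of any dimension, that $\mathcal L$ cuts out of $Q$. For each pair that passes, restrict the padded automaton to runs whose tapes begin with the $m$-digit addresses of $Q$. Then apply Lemma~\ref{lem:half2} or Lemma~\ref{lem:wedge} to $W$.
\end{pf}

\paragraph{Convex tests of width three.}
With three tapes there are two independent lags. When two tapes have nearly equal length, we treat them as one. This requires their exact joint optimum.

\begin{lemma}\label{lem:max}
For a two-tape automaton, a state $q$ and $s\in\mathbb N$, one can compute a rational point of $Y_q$ that maximizes $b^sx_1+x_2$.
\end{lemma}
\begin{pf}
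Eliminate silent transitions. We first list some \emph{candidates}. These are the points of $X_q$ and the points $f_\sigma(\lim_m f_\gamma^m(z))$ of the following kind: $\sigma$ is a path from $q$ to a state $r$, $\gamma$ is a cycle at $r$ that writes on a tape $j$, and $z\in Y_r$ has $z_i=M^i_r$ for the other tape $i$. The limit does not depend on $z_j$. So the candidates are rational points of $Y_q$ and can be enumerated. Lemma~\ref{lem:half2} decides whether a candidate is a maximizer. It suffices to show that one of them is.

Each $Y_r$ is the union of the exits at $r$ and the sets $f_e(Y_{r'})$, for transitions $e$ from $r$ to $r'$. Take a maximizer $z^0\in Y_q$. Write $z^t=f_{e_t}(z^{t+1})$, with $z^t\in Y_{q_t}$, until an exit is reached. If this happens, then $z^0\in X_q$. Otherwise, let $D_t$ be $s$ plus the number of writes on tape $2$ minus the number on tape $1$ among $e_0,\dots,e_{t-1}$. Then $z^t$ maximizes $\lambda_t=b^{D_t}x_1+x_2$ on $Y_{q_t}$.

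Suppose that $(q_t,D_t)=(q_{t'},D_{t'})$ with $t<t'$. The cycle $\gamma=e_t\cdots e_{t'-1}$ has the same number $l>0$ of writes on both tapes. So $\lambda_t\circ f_\gamma=b^{-l}\lambda_t+\text{const}$. As $\lambda_t(z^t)=\lambda_t(z^{t'})$, this maximum is also the value of $\lambda_t$ at the fixed point of $f_\gamma$. Hence a candidate is a maximizer.

Otherwise $D_t$ tends to $+\infty$ or $-\infty$. The cases are symmetric, so assume the first. Put $\varepsilon_t=M^1_{q_t}-z^t_1\geq0$. Maximality gives $b^{D_t}\varepsilon_t\leq2B$, so $\varepsilon_t\to0$. There are finitely many losses. By~\eqref{eq:loss}, for all large $t$ the $1$-loss of $e_t$ is therefore $0$ and $\varepsilon_t\leq\varepsilon_{t+1}$. Hence $\varepsilon_t=0$ for all large $t$. Then $z^t$ is the highest point of $Y_{q_t}$ on the line $x_1=M^1_{q_t}$, and depends only on $q_t$. Choose large $t<t'$ with $q_t=q_{t'}$ and $D_t<D_{t'}$. The cycle between them writes on tape $2$ and fixes $z^t$, so $z^0$ is a candidate.
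\end{pf}

Now let $k=3$. For a tape $i$, form the automaton that keeps only the transitions of $i$-loss $0$ and has the single exit $(-B,-B,-B)$ at every state. For $j\neq i$, let $M^{ij}_q$ be its maximum on tape $j$, and call its $j$-losses \emph{$ij$-losses}. Choose $K\geq1$ such that every nonzero loss, of either kind, exceeds $4Bb^{-K}$.

Given a configuration, rename the tapes so that $n_1\geq n_2\geq n_3=0$, breaking ties in a fixed way. It is narrow in two cases:
\begin{itemize}
\item if $n_2\leq K$, with $N=n_1$, $\lambda=x_1$ and $\nu=b^{n_2}x_2+x_3$;
\item if $n_2>K$ and $n_1-n_2\leq K$, with $N=n_2$, $\lambda=b^{n_1-n_2}x_1+x_2$ and $\nu=x_3$.
\end{itemize}
Otherwise it is \emph{wide}. The set $Z_q$ consists of the exits at $q$ and, for every ordering of the tapes, the following points:
\begin{itemize}
\item for $0\leq s\leq K$, the maximizer of $b^sx_1+x_2$ given by Lemma~\ref{lem:max} with tape $3$ erased, completed by $x_3=-B$;
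\item the point $(M^1_q,M^{12}_q,-B)$.
\end{itemize}
The last point does lie below a point of $Y_q$. Indeed, let $\pi$ be a path from $q$ to $r$ with all $1$-losses $0$, and take $y\in Y_r$ with $y_1=M^1_r$. Then $f_\pi(y)\in Y_q$ has first coordinate $M^1_q$ and lies above $f_\pi(-B,-B,-B)$. Compactness gives the assertion.

The search has to jump over wide configurations, because they have no rank. The reason it can do so is that the two lagging tapes then have almost no freedom. For a path from a wide configuration $(q,\Phi)$, define \emph{remainders} $r_1,r_2$. They start at $M^1_q$ and $M^{12}_q$, and writing $w$ on tape $j$ replaces $r_j$ by $br_j-w$. The path is \emph{simple} if $|r_1|,|r_2|\leq2Bb^K$ throughout, and the configuration it leads to still has $n_3=0$.

\begin{lemma}\label{lem:simple}
Every witness for a wide configuration has a simple prefix that leads to an evident or narrow configuration.
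\end{lemma}
\begin{pf}
Let $e_0,e_1,\dots$ be the transitions of the witness. Let $(q_t,\Phi_t)$ be the configuration after $t$ steps, and $x^t$ the point of the remaining run. The last configuration is evident, so there is a first $T$ at which the configuration is evident or narrow. A step changes each difference of exponents by at most $1$. So the order of the tapes is unchanged up to time $T$.

Put $\varepsilon_t=M^1_{q_t}-x^t_1\geq0$ and $\eta_t=M^{12}_{q_t}-x^t_2$, so that $|\eta_t|\leq2B$. For $t<T$ we have $\Phi_t(x^t)>0\geq\Phi_t(M^1_{q_t},M^{12}_{q_t},-B)$. Thus $b^{n_1}\varepsilon_t+b^{n_2}\eta_t<2B$, with the exponents of $\Phi_t$. Since the configuration is wide,
\[
\varepsilon_t<4Bb^{-K}\qquad\text{and}\qquad\eta_t<2Bb^{-K}.
\]
By~\eqref{eq:loss} and the choice of $K$, each $e_t$ with $t<T$ has $1$-loss $0$. So $r_1=M^1_{q_t}$ up to time $T$, and~\eqref{eq:loss} applies to $\eta_t$ with the $12$-losses.

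Suppose that at least $K$ of $e_t,\dots,e_{T-1}$ write on tape $2$. Iterating~\eqref{eq:loss} up to $T$ gives
\[
\eta_t\geq(\text{$12$-loss of }e_t)-2Bb^{-K},
\]
so this loss is $0$ too. Hence $r_2=M^{12}_{q_t}$ until fewer than $K$ writes on tape $2$ remain. Each of those multiplies $|r_2|+B$ by at most $b$. Therefore $|r_2|\leq2Bb^K$ up to time $T$.
\end{pf}

We use Parikh's theorem~\cite{Parikh} in the following form: the vectors of transition counts of the accepting paths of a finite automaton form a set that is effectively definable in Presburger arithmetic.

\begin{lemma}\label{lem:jump}
Take a wide configuration $(q,\Phi)$, a state $q'$, a rational point $z$ and a rational $\zeta$. Consider the configurations $(q',\Phi')$ reached by simple paths and satisfying $\Phi'(z)>\zeta$. Their exponent pairs $(n'_1,n'_2)$ form an effectively Presburger-definable set. The same holds for $\Phi'(z)=\zeta$.
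\end{lemma}
\begin{pf}
Let a simple path $\pi$ have $l_j$ writes on tape $j$, final remainders $r_1,r_2$, and the numbers $w_1,\dots,w_{l_3}$ on tape $3$. The first coordinate of $f_\pi(z)$ is $M^1_q+b^{-l_1}(z_1-r_1)$, and the second is analogous. Since $\Phi'=b^{l_3}\,\Phi\circ f_\pi$, we have $n'_j=n_j+l_3-l_j$ and
\[
\Phi'(z)-\zeta=c^*b^{l_3}+\sum_{i=1}^{l_3}w_ib^{l_3-i}+(z_1-r_1)b^{n'_1}+(z_2-r_2)b^{n'_2}+(z_3-\zeta),
\]
where $c^*=c+b^{n_1}M^1_q+b^{n_2}M^{12}_q$. The remainders have bounded size and a fixed denominator. So this is a polynomial in $b$ of degree at most $n_1+l_3$, whose coefficients lie in a known finite set of rationals. Let $G$ bound their absolute values.

A finite automaton can find the sign of such a polynomial by Horner's rule $s\leftarrow bs+g$, with one round for each coefficient $g$. Indeed, $s$ has a fixed denominator, and once $|s|>G$ its sign never changes.

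Build a finite automaton that performs $n_1+1$ rounds, adding $c^*$ in the last of them, and then follows a path from $q$ to $q'$. It performs one more round for each write on tape $3$, and adds $z_3-\zeta$ in the final round. It tracks the remainders and enforces their bound. It also guesses their final values in advance, and adds $z_j-r_j$ in one guessed round, for $j=1,2$. It accepts if the final values were guessed correctly and the sign is as required.

Let $m_j$ count the rounds after the one in which $z_j-r_j$ was added. By Parikh's theorem, the accepted tuples $(l_1,l_2,l_3,m_1,m_2)$ form a definable set. Impose $m_j=n_j+l_3-l_j$ for $j=1,2$. This says that the guessed rounds were the right ones. As $m_j\geq0$, it also ensures $n'_3=0$. Now project onto $(m_1,m_2)$.
\end{pf}

\begin{theorem}\label{thm:three}
The half-space problem for three tapes is decidable. Hence satisfiability is decidable for numeral KBs in which every test has width at most two or is convex of width three.
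\end{theorem}
\begin{pf}
To expand a stored configuration, consider each one-step successor. If it is narrow, offer it. If it is wide, apply Lemma~\ref{lem:jump} with $\zeta=0$ to every $q'$ and $z\in Z_{q'}$. This decides whether a simple path leads to an evident configuration. If so, answer yes.

If not, go through the finitely many types $(q',\lambda,\nu,d)$ with $|d|\leq L$. Choose $z\in Z_{q'}$ with $\lambda(z)=\max_{Y_{q'}}\lambda$. Being narrow with the forms $\lambda,\nu$ is a Presburger condition on the exponents. Given that condition, \eqref{eq:type} shows that the last component of the type is $d$ iff $\Phi'(z)=\nu(z)+d$. So Lemma~\ref{lem:jump} decides whether a simple path reaches the type, and gives the least rank with which it does. Offer that configuration.

Suppose that the stored configuration has a witness. The witness has positive length, so some successor has a shorter one. If this successor is narrow, it is offered. If it is wide and the answer is not yes, Lemma~\ref{lem:simple} leads to a narrow configuration that is not evident and has a witness that is no longer. That configuration has $|d|\leq L$. We offered one of the same type and no larger rank, which shares the witness. So Lemma~\ref{lem:search} applies.

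For a convex test, $\{x:C(x)\geq n\}$ is a computable finite union of rational polytopes, and equals its convex hull. We can thus compute finitely many non-strict linear inequalities that define it. By~\eqref{eq:sat}, it remains to solve one half-space problem for each of them.
\end{pf}

\section{Undecidability of convex tests on four numerals}

Following Conway~\cite{Conway}, we turn a two-counter machine into an arithmetic function. Give each state $s$ its own prime $p_s>3$. Let $P=6\prod_sp_s$, and let $P'>2P$ be prime. State $s$ with counter values $i,j$ after $t$ steps is coded by $p_s2^i3^j(P')^t$. A step multiplies the code by a positive rational that depends only on its residue modulo $P$. On the numbers not divisible by exactly one non-halting $p_s$, use the factor $P'$.

This defines a map $g$ on the positive integers, with $g(x)\geq2x$, such that $g(x)/x$ depends only on $x$ modulo $P$. Let $y_1$ be the initial code, and call the multiples of the prime of the halting state \emph{halting}. It is undecidable whether the $g$-orbit of $y_1$ contains a halting number~\cite{Minsky}.

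We work in base $10$, with all exit coordinates equal to $2/9=0.222\ldots$. Let $[l]$ be the word of $l$ digits $2$. Let $[l]^+$ and $[l]^-$ be obtained from it by changing the last digit to $3$ and $0$, respectively. For a run on $k$ tapes that writes such words, the coordinates of its point add up to
\begin{equation}\label{eq:sum}
\frac{2k}{9}\;+\sum_{\text{digits }3}10^{-\text{position}}\;-\;2\sum_{\text{digits }0}10^{-\text{position}}.
\end{equation}
The zeros of one tape beyond position $m$ subtract at most $\frac29\,10^{-m}$ in total.

In one \emph{round}, an automaton can guess a number $x\geq1$ and write one such word on each tape, of length a fixed nonnegative integer combination of $x$ and $g(x)$. It guesses $r\in\{1,\dots,P\}$ and takes a loop $t$ times, for $x=r+tP$. This suffices because $g(x)=g(r)+t\,(g(r+P)-g(r))$. From $r$ it also knows whether $x$ is halting.

To compare two guessed numbers $x$ and $y$, we use $10^{-2x}-2\cdot10^{-x-y}+10^{-2y}$, which is $0$ if $x=y$ and positive otherwise. Such uses of convexity are familiar; a recent one is the clock of~\cite{KOW}. The middle term needs two rounds to be placed, so two tapes take turns in providing it.

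\begin{theorem}\label{thm:four}
Satisfiability is undecidable for numeral KBs in base $10$ with four numerals and the single convex test $\ax{S\sqsubseteq V_1\sqcup V_2\sqcup V_3\sqcup V_4}{8/9}$.
\end{theorem}
\begin{pf}
We construct a digit automaton with start state $S$. A run first writes $[2y_1]^+$ on tape $2$ and $[y_1]$ on tape $3$. It then guesses $x_1,\dots,x_J$ in successive rounds, where $x_J$ must be halting. Put $y_{j+1}=g(x_j)$. In odd rounds tape $3$ is \emph{active} and tape $4$ is \emph{passive}; in even rounds they swap. Round $j$ writes:
\begin{itemize}
\item $[2x_j]^+$ on tape $1$ and $[x_j]^-$ on the active tape;
\item if $j<J$, also $[2y_{j+1}]^+$ on tape $2$ and $[2x_j+y_{j+1}]$ on the passive tape;
\item if $j=J$, one more digit $0$ on the active tape.
\end{itemize}
By~\eqref{eq:sat}, the corresponding KB is unsatisfiable iff some run has a sum~\eqref{eq:sum} below $8/9$.

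Suppose that $x_i=y_i$ for all $i<j$, and put $p=2(x_1+\dots+x_{j-1})$. By induction, tape $1$ and the passive tape have length $p$ at the start of round $j$. The active tape has length $p+y_j$, and tape $2$ has length $p+2y_j$. So the $j$-th digits $3$ of tapes $1$ and $2$ are at positions $p+2x_j$ and $p+2y_j$. The word $[x_j]^-$ puts its zero at position $p+x_j+y_j$. If $x_j=y_j$, these three digits cancel in~\eqref{eq:sum}.

If the machine halts, some run has $x_j=y_j$ for all $j$. Only the extra zero is left, and the sum is below $8/9$.

If the machine does not halt, every run has a first $j$ with $x_j\neq y_j$. Put $m=p+2\min(x_j,y_j)$. There is an uncancelled $3$ at position $m$. All uncancelled zeros lie beyond $m$: on the active tape since $p+x_j+y_j>m$, and on the passive tape since they lie beyond $p+2x_j$. The sum is therefore at least $8/9+(1-\frac49)10^{-m}$.
\end{pf}

Three numerals can still run the machine, although the contributions of the rounds no longer cancel. Define the \emph{best degree} of $S\sqsubseteq C$ as $\inf\{C(x):x\in X_S\}$. By~\eqref{eq:sat}, the test $\ax{S\sqsubseteq C}{n}$ is consistent with items 1 and 2 iff the best degree is at least $n$. For $C=V_1\sqcup V_2\sqcup V_3$, Theorem~\ref{thm:three} decides this for every rational $n$. Yet Lemma~\ref{lem:max} has no analogue for three tapes.

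\begin{theorem}\label{thm:rational}
For numeral KBs in base $10$ with three numerals, it is undecidable whether the best degree of $S\sqsubseteq V_1\sqcup V_2\sqcup V_3$ is rational.
\end{theorem}
\begin{pf}
A run first writes $[y_1]$ on one tape, the \emph{leader}. A round with guess $x$ writes $[x]^-$ on the leader, $[2x]^+$ on a second tape, and $[2x+g(x)]$ on the third, which becomes the leader. The run may stop after any round, and must stop if $x$ is halting.

Let $y_1,y_2,\dots$ be the $g$-orbit of $y_1$, cut after its first halting number if there is one. Put $s_j=2(y_1+\dots+y_j)$. After the guesses $y_1,\dots,y_j$, the leader has length $s_j+g(y_j)$ and the other tapes have length $s_j$. Stopping there gives the sum $\frac23-\sum_{i\leq j}10^{-s_i}$.

Consider a run whose first different guess is $x\neq y_j$, in round $j$. If $x<y_j$, there is a $3$ at position $s_{j-1}+2x$, and all zeros from this round on lie beyond it. Since $3\cdot\frac29<1$, these rounds contribute a positive amount. If $x>y_j$, all those zeros lie beyond $s_j$, so the contribution is at least $-\frac23\,10^{-s_j}$. In both cases, guessing $y_j$ and stopping gives a smaller sum.

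The best degree is therefore $\frac23-\sum_j10^{-s_j}$. If the machine halts, this is a finite sum. Otherwise the gaps $s_j-s_{j-1}$ tend to infinity, so the decimal expansion of the series is not eventually periodic and the degree is irrational.
\end{pf}

\end{document}
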